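\documentclass[onecolumn,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\newcommand{\vn}{\circledast}
\newcommand{\cn}{\boxast}
\newcommand{\cN}{\mathcal N}
\newcommand{\sn}[1]{\|#1\|_{\cN}}

\title{\large\bf Belief propagation decoding of mixed qubit channels\\ can require polynomially large quantum messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation with quantum messages optimally decodes a bit of a tree code sent over the pure state channel, passing just one qubit and some classical data along each edge. We show that mixed outputs can force the messages to be polynomially large. For every symmetric binary-input qubit channel whose outputs are mixed and do not commute, there is a $c>0$ such that, for all large $N$, some tree code of length at most $N$ has the following property. The optimal measurement finds the root bit with error at most $2^{-N^c}$, but every decoder which works from the leaves to the root with at most $N^c$ qubits per edge has error at least $\frac12-2^{-N^c}$. Classical messages and node operations are unrestricted. We also construct pairs of states, in arbitrarily large dimension, for which shrinking the dimension by any fixed factor destroys a fixed amount of Holevo information. This answers a question of Wolff, Christandl, Durhuus, Hirche and Winter.
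\end{abstract}

\section{Introduction}
Belief propagation rests on a simple fact about classical statistics. However much data lies beneath an edge of a tree, everything it says about the bit on that edge is contained in one likelihood ratio. Renes~\cite{renes} found a quantum counterpart for the channel with two pure output states: the data beneath an edge can be reduced to one qubit and a classical record. The resulting algorithm, belief propagation with quantum messages (BPQM), performs the optimal Helstrom measurement in one pass from the leaves to the root. He asked whether it can be adapted to mixed outputs, and suggested that quantum sufficiency might supply the right messages.

BPQM has since been shown to be optimal for block decoding~\cite{rengaswamy,pr1}. It has been extended to trellises~\cite{pr2} and larger alphabets~\cite{mp}, and applied to LDPC codes~\cite{ldpc} and entanglement generation~\cite{bosonic}. In all of this work the channels handled by BPQM have pure outputs, or are heralded mixtures of such channels. For mixed outputs, Brandsen, Mandal and Pfister~\cite{bmp} retain one-qubit messages by making measurements which are not lossless in general. One might hope that slightly larger messages would remove the loss. For instance, $N$ copies of a mixed qubit state fit into $O(\log N)$ qubits~\cite{yce}, so logarithmic messages suffice for repetition codes.

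Here we show that they do not suffice for general trees, and we classify the symmetric binary-input qubit channels accordingly. If the outputs commute, no quantum messages are needed. If they are pure, one qubit is enough. \emph{In every other case} there are trees with at most $N$ leaves on which the root bit can be decoded almost perfectly, while one-pass decoders with $N^c$ qubits per message do essentially no better than guessing. The exponent $c>0$ depends on the channel. In particular, this happens as soon as a nontrivial pure state channel is preceded by bit flips of any fixed probability in $(0,\frac12)$. Classical belief propagation is known to be sensitive to the precision of its messages~\cite{jklm}, but our obstruction is of a different kind, since we allow classical messages of any size.

The same method answers a basic question about approximate sufficiency. Wolff et al.~\cite{wolff} recently showed that a large quantum system correlated with a small system cannot always be compressed without losing mutual information. Their examples include classical variables with three or more values, and they leave open the case of a classical bit, which is the case relevant to binary codes. We show that the information about a bit can be incompressible too.

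Section~\ref{sec:model} defines the decoders and states the results. Section~\ref{sec:loss} shows that a nearly lossless message must nearly commute with certain operators. Section~\ref{sec:tree} builds a tree on which these operators address many qubits individually, so that any small message loses an inverse polynomial amount of information. Section~\ref{sec:app} amplifies this loss into a decoding failure and then treats pairs of states. We close with some open questions.

\section{Message passing on tree factor graphs}\label{sec:model}
A channel $W$ is a pair of density operators $W_0,W_1$ on a finite-dimensional space, and its input is uniformly random. We write
\[
\rho=\tfrac12(W_0+W_1),\qquad \delta=\tfrac12(W_0-W_1)=\sqrt\rho\,\Lambda\sqrt\rho,
\]
where $\Lambda$ acts on the support of $\rho$ and $\|\Lambda\|\le1$. Let $I(W)$ be the Holevo information in bits, and let $D(W)=\|\delta\|_1$. The Helstrom error probability is $\frac12(1-D(W))$. A channel is \emph{symmetric} if some unitary exchanges its outputs. A \emph{heralded mixture} chooses a channel at random, independently of the input, and reports the choice at the output.

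The variable and check convolutions of~\cite{renes} are
\[
[W\vn W']_b=W_b\otimes W'_b,\qquad
[W\cn W']_b=\tfrac12(W_b\otimes W'_0+W_{b+1}\otimes W'_1)=\rho\otimes\rho'+(-1)^b\delta\otimes\delta'.
\]
Convolutions and heralded mixtures preserve symmetry.

By a \emph{tree} we mean a rooted binary tree whose internal nodes are labelled $\vn$ or $\cn$. A bit enters at the root. Each variable node copies its bit to its children, and each check node gives its children two random bits whose sum is its own bit. The bits at the leaves form a word of a linear code with a cycle-free factor graph. As in successive cancellation decoding of polar codes, only these bits are transmitted. Sending them through $W$ defines the channel $T(W)$ from the root of the tree $T$ to all the outputs.

A \emph{decoder of width $q$} starts with the channel outputs at the leaves. Each internal node applies a quantum operation to what it receives from its children, and sends its parent $q$ qubits and a finite classical register. The root outputs a guess. The operations may depend on the whole tree, and there is no limit on their complexity or on the size of the classical registers.

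Up to a change of basis, every symmetric qubit channel has the form
\begin{equation}\label{eq:W}
W_b=\sqrt{\rho_*}\,\bigl(1+(-1)^b\lambda\sigma_x\bigr)\sqrt{\rho_*},\qquad \rho_*=\diag(p,\bar p),\quad \bar p=1-p,
\end{equation}
with $\frac12\le p\le1$ and $0\le\lambda\le1$. This is a pure state channel preceded by a bit flip of probability $\frac12(1-\lambda)$. The outputs commute when $\lambda=0$ or $p\in\{\frac12,1\}$, and then width zero is optimal on every tree. When $\lambda=1$, width one is optimal~\cite{renes}. Our main result covers all remaining cases.

\begin{theorem}\label{thm:main}
Let $W$ be the channel \eqref{eq:W} with $\frac12<p<1$ and $0<\lambda<1$. There is a $c=c(p,\lambda)>0$ such that, for every sufficiently large $N$, some tree $T$ with at most $N$ leaves has the following properties.
\begin{enumerate}
\item The Helstrom error probability of $T(W)$ is at most $2^{-N^c}$.
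\item Every decoder of width at most $N^c$ has error probability at least $\frac12-2^{-N^c}$.
\end{enumerate}
\end{theorem}

A \emph{compression to dimension $r$} is a quantum operation $\cN$ whose output consists of a finite classical register and a quantum system of dimension $r$. We use only the fact that it has Kraus operators of rank at most $r$. We write $\cN W$ for the channel with outputs $\cN(W_b)$.

\begin{theorem}\label{thm:pair}
There is an absolute constant $c>0$ such that, for every sufficiently large $d$, some binary-input channel $W$ with output dimension $4d$ satisfies
\[
I(W)-I(\cN W)\ge c\,\bigl(1-\tfrac r{4d}\bigr)^4
\]
for every $r\le4d$ and every compression $\cN$ to dimension $r$.
\end{theorem}

\section{Information lost by a quantum message}\label{sec:loss}
\subsection{A family of information measures}
Let $\rho\ge0$, and let $\delta=\sqrt\rho\Lambda\sqrt\rho$ be any Hermitian operator on its support. Work in an eigenbasis of $\rho$, with positive eigenvalues $\rho_a$. We call $\omega_{ab}=\ln(\rho_a/\rho_b)$ the \emph{frequency} of the matrix entry $(a,b)$, and write $\Lambda_\omega$ for the part of $\Lambda$ with frequency $\omega$. For real $x$ define
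\begin{equation}\label{eq:R}
R_x(\rho,\delta)=\sum_{a,b}\frac{2|\delta_{ab}|^2}{e^{-x/2}\rho_a+e^{x/2}\rho_b}
=\sum_{a,b}\sqrt{\rho_a\rho_b}\,|\Lambda_{ab}|^2\sech\frac{\omega_{ab}-x}2 .
\end{equation}
For a channel we write $R_x(W)$. These quantities are the standard building blocks of monotone metrics~\cite{petz,lr}. They are even in $x$ and affine under heralded mixtures. Completing the square in each entry gives
\begin{equation}\label{eq:var}
R_x(\rho,\delta)=\max_Z\ 2\operatorname{Re}\tr\delta Z-\|Z\|_{\rho,x}^2,\qquad
\|Z\|_{\rho,x}^2=\tfrac12\bigl(e^{-x/2}\tr\rho ZZ^*+e^{x/2}\tr\rho Z^*Z\bigr).
\end{equation}
The maximum is attained at
\begin{equation}\label{eq:Z}
Z_x=\sum_\omega\Lambda_\omega\sech\frac{\omega-x}2=\int_{\mathbb R}e^{-itx}\rho^{it}\Lambda\rho^{-it}\sech(\pi t)\,dt,
\end{equation}
and $R_x=\tr\delta Z_x=\|Z_x\|_{\rho,x}^2$. The integral shows that $\|Z_x\|\le\|\Lambda\|$. From \eqref{eq:var} and \eqref{eq:R}, respectively,
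\begin{gather}
\rho\le t\tilde\rho\quad\Longrightarrow\quad R_x(\tilde\rho,\delta)\le tR_x(\rho,\delta),\label{eq:order}\\
R_x(\rho\otimes\rho',\delta\otimes\delta')=\sum_{a,b}\sqrt{\rho'_a\rho'_b}\,|\Lambda'_{ab}|^2\,R_{x-\omega'_{ab}}(\rho,\delta).\label{eq:conv}
\end{gather}
Every channel satisfies
\begin{equation}\label{eq:easy}
R_x\le1,\qquad R_x\le2e^{-|x|/2}\|\Lambda\|^2,\qquad D^2\le R_0 .
\end{equation}
The first bound follows from $\|Z_x\|\le1$, the second from $\sech u\le2e^{\pm u}$, and the third from taking $Z=D\operatorname{sgn}\delta$ in \eqref{eq:var}.

To connect $R_x$ with the Holevo information, recall that the second derivative of $\tr\rho\ln\rho$ in the direction $\delta$ is
\[
J(\rho,\delta)=\sum_{a,b}|\delta_{ab}|^2\,\frac{\ln\rho_a-\ln\rho_b}{\rho_a-\rho_b}=\frac14\int_{\mathbb R}R_x(\rho,\delta)\sech\frac x2\,dx .
\]
Taylor's formula therefore gives
\begin{equation}\label{eq:I}
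I(W)=\frac1{2\ln2}\int_{-1}^1(1-|t|)\,J(\rho+t\delta,\delta)\,dt .
\end{equation}
The logarithmic mean is at most the arithmetic mean, so $J\ge R_0$. Since $\rho+t\delta\le2\rho$, it follows that
\begin{equation}\label{eq:RI}
R_0(W)\le3I(W).
\end{equation}

\subsection{Loss and commutators}
Fix Kraus operators $K_y$ for an operation $\cN$, and put $M_y=K_y^*K_y$. Define the loss and an associated seminorm by
\[
L_x=R_x(\rho,\delta)-R_x(\cN\rho,\cN\delta),\qquad \sn A=\sum_y\bigl\|\sqrt\rho\,[A,M_y]\sqrt\rho\bigr\|_1 .
\]
Clearly $\sn{A^*}=\sn A$. If $\rho$ is invertible, the product rule for commutators gives
\begin{equation}\label{eq:leib}
\sn{AB}\le\|\rho^{1/2}A\rho^{-1/2}\|\,\sn B+\sn A\,\|\rho^{-1/2}B\rho^{1/2}\| .
\end{equation}
The next lemma is a variant of the resolvent argument used to study approximate sufficiency~\cite{cv,glmr}.

\begin{lemma}\label{lem:comm}
We have $L_x\ge0$ and $\sn{Z_x}^2\le4\cosh(x/2)\,L_x$.
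\end{lemma}
\begin{proof}
Let $Z=Z_x$, and let $Z'$ be the corresponding operator for $(\cN\rho,\cN\delta)$. Write $R,R'$ for the two values of $R_x$, and put
\[
u^2=\sum_y\|(K_yZ-Z'K_y)\sqrt\rho\|_2^2,\qquad v^2=\sum_y\|(K_yZ^*-Z'^*K_y)\sqrt\rho\|_2^2 .
\]
Expanding the squares gives $\frac12(e^{x/2}u^2+e^{-x/2}v^2)=R+R'-2\operatorname{Re}\langle Z,\cN^*(Z')\rangle_{\rho,x}$. For every $Y$ we have $\langle Z,Y\rangle_{\rho,x}=\tr\delta Y$. The inner product is therefore $\tr\cN(\delta)Z'=R'$, and
\[
\tfrac12(e^{x/2}u^2+e^{-x/2}v^2)=L_x .
\]
Now $[M_y,Z]=K_y^*(K_yZ-Z'K_y)-(K_yZ^*-Z'^*K_y)^*K_y$. Since $\sum_y\|K_y\sqrt\rho\|_2^2=1$ for a state $\rho$, two applications of Cauchy--Schwarz give $\sn Z\le u+v\le2\sqrt{\cosh(x/2)L_x}$.
\end{proof}

We also need continuity in the Bures distance, the least Euclidean distance between purifications. This distance contracts under quantum operations. Its square is jointly convex, and subadditive on tensor products.

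\begin{lemma}\label{lem:cont}
If $W_b$ and $\tilde W_b$ are within Bures distance $\eta$ for $b=0,1$, then
\[
\bigl|R_x(W)^{1/2}-R_x(\tilde W)^{1/2}\bigr|\le7\eta\sqrt{\cosh(x/2)} .
\]
\end{lemma}
\begin{proof}
Let $Z=Z_x$ for $W$, and put $r=\|Z\|_{\rho,x}$ and $s=\eta\sqrt{\cosh(x/2)}$. Choose purifications with $\|\psi_b-\tilde\psi_b\|\le\eta$. As $\|Z\|\le1$, the triangle inequality gives $\|Z\|_{\tilde\rho,x}\le r+s$. Also
\[
|\tr(\delta-\tilde\delta)Z|\le\tfrac\eta2\sum_b\bigl(\|Z\psi_b\|+\|Z^*\psi_b\|\bigr)+\eta^2\le2sr+s^2 .
\]
By \eqref{eq:var}, $R_x(\tilde W)\ge r^2-6sr-3s^2$, which is at least $(r-7s)^2$ when $r\ge7s$. Exchanging the two channels completes the proof.
\end{proof}

\subsection{Comparing channels inside a tree}
When $\|\Lambda\|$ is small, the function $x\mapsto R_x$ controls the value of a channel in every tree. The following lemma is a quantum analogue of the comparison of classical channels by $\chi^2$ information~\cite{rp}.

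\begin{lemma}\label{lem:dom}
Suppose that $H'$ and $H''$ both have $\|\Lambda\|\le\kappa<1$, and that $R_x(H'')\ge\frac{1+\kappa}{1-\kappa}R_x(H')$ for all $x$. In any tree, with arbitrary channels at the other leaves, replacing $H'$ by $H''$ at one leaf does not decrease $R_0$ of the root channel.
\end{lemma}
\begin{proof}
Place a channel $H$ with operators $(\rho,\delta)$ and $\|\Lambda\|\le\kappa$ at this leaf. The root channel has outputs $\sum_yH_y\otimes\tau_{by}$, where the operators $\tau_{by}\ge0$ do not depend on $H$. Its two operators thus have the form
\[
\rho_T=\rho\otimes\tau+\delta\otimes\alpha,\qquad \delta_T=\rho\otimes\Delta+\delta\otimes\alpha',
\]
with $\tau,\alpha,\Delta,\alpha'$ independent of $H$ and supported on the support of $\tau$. Since $(1-\kappa)\rho\le H_y\le(1+\kappa)\rho$, the operator $\rho_T$ lies between $(1\pm\kappa)\rho\otimes\tau$.

For $x=0$ we may restrict \eqref{eq:var} to Hermitian operators. Let $Z$ solve $\frac12\{\tau,Z\}=\Delta$. Then $\delta_T-\frac12\{\rho_T,1\otimes Z\}=\delta\otimes\gamma$, where $\gamma=\alpha'-\frac12\{\alpha,Z\}$. Shifting the variable in \eqref{eq:var} by $1\otimes Z$ and using $\tr\delta=0$ yields
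\[
R_0(\rho_T,\delta_T)=R_0(\tau,\Delta)+R_0(\rho_T,\delta\otimes\gamma).
\]
By \eqref{eq:order}, the last term lies between $R_0(\rho\otimes\tau,\delta\otimes\gamma)/(1\pm\kappa)$. By \eqref{eq:conv}, the numerator is a nonnegative combination of the numbers $R_x(H)$, with coefficients independent of $H$. Apply the upper bound to $H'$ and the lower bound to $H''$.
\end{proof}

\section{A tree with no small sufficient statistic}\label{sec:tree}
Fix $W$ as in Theorem~\ref{thm:main} and put $h=\ln(p/\bar p)>0$. In this section and in Section~\ref{sec:dec}, $c$ and $C$ denote positive constants which depend only on $p$ and $\lambda$ and may change from line to line. The integer $n$ is sufficiently large.

\begin{proposition}\label{prop:V}
There are constants $c_1,C_1>0$ and a tree with at most $n^{C_1}$ leaves whose root channel $V$ has the following property. For every compression $\cN$ to at most $c_1n$ qubits and every real $\xi$, some $x\in\xi+h\mathbb Z$ satisfies
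\[
|x|\le C_1\ln n\qquad\text{and}\qquad R_x(V)-R_x(\cN V)\ge n^{-C_1}.
\]
\end{proposition}

The tree has $n$ branches, which contribute to $\Lambda$ with random and mostly different strengths. By Lemma~\ref{lem:comm} and \eqref{eq:leib}, a nearly lossless message nearly commutes with products of the $Z_x$. The differing strengths let such products single out one branch at a time, much as a global field can address the members of an inhomogeneous spin ensemble~\cite{lk}.

\subsection{The tree}
Let $U_k$ be the check convolution of $k$ copies of $W$. It has $\rho=\rho_*^{\otimes k}$ and $\Lambda=\theta\sigma_x^{\otimes k}$, where $\theta=\lambda^k$. Choose $k$ to be the least even integer with $\theta\le n^{-400}$.

Each bit string and its complement span a subspace invariant under both operators. Hence $U_k$ is a heralded mixture of qubit channels with
\[
\rho\propto\diag(1,e^{-jh}),\qquad\Lambda=\theta\sigma_x,\qquad j\in\{0,2,\dots,k\}.
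\]
We call $j$ the \emph{type} of the qubit. Its distribution satisfies
\[
P(0)=\binom k{k/2}(p\bar p)^{k/2}\ge n^{-C},\qquad
P(j)=2\cosh\frac{jh}2\binom k{(k-j)/2}(p\bar p)^{k/2}\le2e^{jh/2}P(0)\quad(j>0).
\]
Put $m=\lceil288n^2/P(0)\rceil$ and define
\[
V=\bigl(W\cn U_k^{\vn m}\bigr)^{\vn n}.
\]
This tree has $n(1+mk)\le n^C$ leaves. Given the heralds, branch $i$ consists of the \emph{main qubit} output by $W$ and of $m$ further qubits with types $j_{il}$. Call the heralds \emph{good} if every branch has at least $144n^2$ qubits of type $0$, and
\begin{equation}\label{eq:good}
\sum_{i,l}e^{-j_{il}h/2}\le n^4 .
\end{equation}
The first condition fails with probability $O(1/n)$ by Chebyshev's inequality. The sum in \eqref{eq:good} has expectation $O(n^3k)=O(n^3\ln n)$. So the heralds are good with probability at least $\frac12$.

Fix $\cN$ and $\xi$. We will prove that, for $V$ conditioned on any good heralds,
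\begin{equation}\label{eq:goal}
\mathcal L:=\sum_{x\in\xi+h\mathbb Z}e^{-|x|}L_x\ge c\,\theta^2n^{-32}.
\end{equation}
This implies the proposition. Indeed, by Lemma~\ref{lem:comm}, supplying the heralds at the output of $\cN$ cannot decrease $R_x$. The loss for $V$ is therefore at least the average of the conditional losses, all of which are nonnegative. Thus $\sum_xe^{-|x|}L_x\ge n^{-C}$ for $V$ itself, and some $x$ has $e^{-|x|/2}L_x\ge n^{-C}$. Since $L_x\le1$, this $x$ is as required.

For the rest of the section we fix good heralds, and $V$ denotes the conditioned channel. Restricting $\cN$ to its output space does not increase the ranks of the Kraus operators.

\subsection{Linearization}
Let $\varrho$ be the tensor product of the operators $\rho$ of all the qubits. Call a qubit of type $j$ \emph{active} if $e^{-jh/2}\ge\theta^{1/4}$. Qubits of types $0$ and $2$ are active. Define the channel $\hat V$ by
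\[
\hat V_b=\sqrt\varrho\,\bigl(1+(-1)^b\hat\Lambda\bigr)\sqrt\varrho,\qquad
\hat\Lambda=\lambda\theta\sum_i\sum_{l\text{ active}}\sigma_x^{(i)}\sigma_x^{(il)} .
\]
We claim that $V_b$ and $\hat V_b$ are within Bures distance $\eta=C\theta^{9/8}n^8$.

First set $\theta$ to zero on the inactive qubits. The squared fidelity of two qubit states is $\tr\rho\sigma+2\sqrt{\det\rho\det\sigma}$, so this changes a qubit of type $j$ by squared Bures distance at most $4\theta^2e^{-jh}$. The state $V_b$ is a mixture of product states, so by \eqref{eq:good} it moves by at most $2\theta^{9/8}n^2$.

The resulting state is $\sqrt\varrho\prod_i\bigl(E_i+(-1)^b\lambda\sigma_x^{(i)}O_i\bigr)\sqrt\varrho$, where $E_i\pm O_i=\prod_{l\text{ active}}(1\pm\theta\sigma_x^{(il)})$. To first order in $\theta$ the product over $i$ is $1+(-1)^b\hat\Lambda$. By \eqref{eq:good} there are at most $\theta^{-1/4}n^4$ active qubits, so the higher orders have total norm at most $(\theta^{3/4}n^4)^2$. States $\sqrt\varrho Y\sqrt\varrho$ and $\sqrt\varrho Y'\sqrt\varrho$ are within Bures distance $\|\sqrt Y-\sqrt{Y'}\|$. Here $Y$ and $Y'$ commute and are close to the identity, so the claim follows.

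By \eqref{eq:R} and \eqref{eq:good}, $R_x(\cN\hat V)\le R_x(\hat V)\le2\theta^2n^4$. Applying Lemma~\ref{lem:cont} before and after $\cN$, we find that the loss $\hat L_x$ for $\hat V$ obeys
\[
\hat L_x\le L_x+C\cosh(x/2)\,\eta(\theta n^2+\eta)\le L_x+C\cosh(x/2)\,\theta^2n^{-40}.
\]
From now on $Z_x$ and $\sn\cdot$ refer to $\hat V$. For $x\in\xi+h\mathbb Z$, Lemma~\ref{lem:comm} gives
\begin{equation}\label{eq:Zsmall}
\sn{Z_x}\le Ce^{|x|}\sqrt{\mathcal L+\theta^2n^{-40}} .
\end{equation}

\subsection{Selecting one frequency}
All frequencies of $\hat\Lambda$ are odd multiples of $h$. With $\sigma_+=|1\rangle\langle0|$, the part of frequency $-h$ is $\lambda\theta A$, where
\[
A=\sum_iA_i,\qquad
A_i=\sigma_+^{(i)}\sum_{l:\,j_{il}=0}\sigma_x^{(il)}+\bigl(\sigma_+^{(i)}\bigr)^*\sum_{l:\,j_{il}=2}\sigma_+^{(il)} .
\]
Thus $\varrho A\varrho^{-1}=e^{-h}A$, and $\|A\|\le Cn^4$ by \eqref{eq:good}. We recover $A$ from the $Z_x$ by interpolation.

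\begin{lemma}\label{lem:interp}
For every real $\xi$ and positive integer $L$ there is a finite sum
$f(\omega)=\sum_{x\in\xi+h\mathbb Z}c_x\sech\frac{\omega-x}2$
with $f(0)=1$ and $f(2th)=0$ for all integers $0<|t|\le L$. Its coefficients satisfy $|c_x|\le Ce^{-2|x|}$, where $C$ depends only on $h$.
\end{lemma}
\begin{proof}
We may assume $|\xi|\le h$. Put $x_j=\xi+jh$ and
\[
f(\omega)=\prod_{t=1}^L\frac{\cosh2th-\cosh\omega}{\cosh2th-1}\ \prod_{|j|\le2L}\frac{\cosh(x_j/2)}{\cosh((\omega-x_j)/2)} .
\]
This has the required values. In the variable $z=e^\omega$, the function $f/\sqrt z$ is a polynomial of degree $3L$ divided by $\prod_j(z+e^{x_j})$, which has degree $4L+1$. Partial fractions give the required form. Evaluating at the pole $\omega=x_j+i\pi$ gives
\[
|c_{x_j}|=\prod_{t=1}^L\frac{\cosh2th+\cosh x_j}{\cosh2th-1}\cdot
\frac{\prod_{j'}\cosh(x_{j'}/2)}{\prod_{j'\ne j}|\sinh((j-j')h/2)|}.
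\]
The first factor is at most $C\prod_{t\ge1}(1+2e^{|x_j|-2th})\le C\exp(x_j^2/4h+C|x_j|)$. In the second factor, replacing each $\cosh u$ and $|\sinh u|$ by $\frac12e^{|u|}$ costs only a constant, because the corrections form convergent products. Since $\sum_{j'}|j-j'|=\sum_{j'}|j'|+j^2$, that factor is at most $Ce^{-hj^2/2}$. Hence $|c_{x_j}|\le C\exp(-hj^2/4+C|j|)$, which suffices.
\end{proof}

Translate this function by $-h$, and take $L$ large enough to cover all frequencies of $\hat\Lambda$. By \eqref{eq:Z}, we get $\lambda\theta A=\sum_xc_xZ_x$ with $|c_x|\le Ce^{-2|x|}$. Then \eqref{eq:Zsmall} gives
\begin{equation}\label{eq:Aupper}
\sn A\le C\theta^{-1}\sqrt{\mathcal L+\theta^2n^{-40}} .
\end{equation}
To obtain \eqref{eq:goal}, it remains to prove that $\sn A\ge cn^{-16}$.

\subsection{Addressing individual branches}
We decompose the space of one branch as follows. Put its qubits of type $0$ in the $\sigma_x$ basis, and let $s$ be the sum of their eigenvalues. Put the qubits of types above $2$ in the standard basis. Split the qubits of type $2$ into irreducible spin representations. In a representation of dimension $a+1$, their collective raising operator sends $|r\rangle$ to $\sqrt{(r+1)(a-r)}\,|r+1\rangle$, for $0\le r\le a$.

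Including the main qubit, the branch becomes an orthogonal sum of \emph{chains}, with bases $e_{2r}=|0\rangle|r\rangle$ and $e_{2r+1}=|1\rangle|r\rangle$. The vector $e_t$ is an eigenvector of the branch's factor of $\varrho$, with eigenvalue proportional to $e^{-th}$. The operator $A_i$ is a weighted shift along each chain:
\[
A_ie_{2r}=s\,e_{2r+1},\qquad A_ie_{2r+1}=\sqrt{(r+1)(a-r)}\,e_{2r+2}.
\]
Consequently $[A_i^*,A_i]$ is diagonal, with integer eigenvalues. Give the link $e_t\to e_{t+1}$ a \emph{label}, equal to the eigenvalue at $e_{t+1}$ minus that at $e_t$. The first link has label $a-2s^2$. The second, if it exists, has label $2s^2-2a$.

Let $\Gamma=[A^*,A]=\sum_i[A_i^*,A_i]$. The part of $A$ consisting of links with label $\nu$ is
\[
A^{(\nu)}=\frac1{2\pi}\int_{-\pi}^\pi e^{-i\nu t}e^{it\Gamma}Ae^{-it\Gamma}\,dt .
\]
By \eqref{eq:leib}, $\sn\Gamma\le Cn^4\sn A$. Since $\Gamma$ commutes with $\varrho$, the identity
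\[
[e^{it\Gamma},M]=i\int_0^te^{iu\Gamma}[\Gamma,M]e^{i(t-u)\Gamma}\,du
\]
gives $\sn{e^{it\Gamma}}\le|t|\sn\Gamma$. Another use of \eqref{eq:leib} gives $\sn{A^{(\nu)}}\le Cn^8\sn A$. Every label has size at most $2\|\Gamma\|\le Cn^8$, so
\begin{equation}\label{eq:sumnu}
\sum_\nu\sn{A^{(\nu)}}\le Cn^{16}\sn A .
\end{equation}

Now consider the projective measurement which finds, in every branch, the chain and the value of $r$. It commutes with $\varrho$. The range of its projector $\Pi_o$ for an outcome $o$ is a copy of the space of the $n$ main qubits, and $\varrho\Pi_o=\Pr(o)\rho_*^{\otimes n}$. In each branch, the outcome selects a pair $\{e_{2r},e_{2r+1}\}$, which is touched by at most three links.

Call branch $i$ \emph{isolated} in $o$ if it has $r=0$ and $s\ne0$, and if the label $\nu$ of its first link differs from that of every other link touching one of the $n$ selected pairs. In that case $A^{(\nu)}$ commutes with $\Pi_o$ and acts on its range as $s\sigma_+^{(i)}$.

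Under $\varrho$, a branch has $r=0$ with probability at least $1-e^{-2h}$. Its value of $s$ is independent of its $a$ and $r$ and of the other branches. Given these, at most $6n$ values of $s$ prevent isolation: the value $0$, the solutions of $4s^2=3a$, and two values for each of at most $3(n-1)$ other labels. As $s$ is a sum of at least $144n^2$ independent signs, each value has probability at most $1/(12n)$. Each branch is therefore isolated with probability at least $c_0=\frac12(1-e^{-2h})$. The set $S_o$ of isolated branches consequently satisfies
\begin{equation}\label{eq:many}
\Pr\bigl(|S_o|\ge c_0n/2\bigr)\ge c_0/2 .
\end{equation}

Let $Y=Y_{y,o}=\Pi_o\sqrt\varrho M_y\sqrt\varrho\,\Pi_o$, regarded as a positive operator on $n$ qubits. Its rank is at most $2^{c_1n}$, and $\sum_y\tr Y_{y,o}=\Pr(o)$. For an isolated branch $i$ with label $\nu$,
\[
\Pi_o\sqrt\varrho\,[A^{(\nu)},M_y]\sqrt\varrho\,\Pi_o=s\,B_i,\qquad
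B_i=e^{-h/2}\sigma_+^{(i)}Y-e^{h/2}Y\sigma_+^{(i)} .
\]
Write $Y$ as a $2\times2$ block matrix with respect to qubit $i$. Two of the blocks of $B_i$ are $-e^{h/2}Y_{01}$ and $(\bar pY_{00}-pY_{11})/\sqrt{p\bar p}$. Hence $\|Y-\rho_*^{(i)}\otimes\tr_iY\|_1\le3\|B_i\|_1$.

Let $\tilde Y_{y,o}$ be the result of replacing all the qubits in $S_o$ by $\rho_*$. Make these replacements one at a time, noting that each contracts the trace norm. Isolated branches have distinct labels and $|s|\ge1$, and $\sum_o\|\Pi_oB\Pi_o\|_1\le\|B\|_1$ for every $B$. It follows that
\begin{equation}\label{eq:tele}
\sum_{y,o}\|Y_{y,o}-\tilde Y_{y,o}\|_1\le3\sum_\nu\sn{A^{(\nu)}} .
\end{equation}
On the other hand, $\|\tilde Y\|\le p^{|S_o|}\tr Y$. Testing with the projector onto the support of $Y$ gives
\[
\|Y-\tilde Y\|_1\ge\bigl(1-2^{c_1n}p^{|S_o|}\bigr)\tr Y .
\]
Take $c_1=\frac14c_0\log_2(1/p)$. By \eqref{eq:many}, the left side of \eqref{eq:tele} is then at least $c_0/4$ for large $n$. Together with \eqref{eq:sumnu}, this gives $\sn A\ge cn^{-16}$. Comparing with \eqref{eq:Aupper} proves \eqref{eq:goal}, and with it Proposition~\ref{prop:V}.\qed

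\section{Applications}\label{sec:app}
\subsection{Decoding tree codes}\label{sec:dec}
We now prove Theorem~\ref{thm:main}. Polarization can amplify a small difference between two fixed channels. The decoder, however, chooses its compressions after seeing the tree, and may treat each copy of $V$ differently. We therefore first construct a single channel $H''$ which dominates all of its choices in the sense of Lemma~\ref{lem:dom}.

Let $\ell$ be the least even integer above $C_0\ln n$. The constant $C_0$ will be taken large, and the other constants in the next two steps do not depend on it. Put
\[
G=U_\ell\vn U_{\ell+1},\qquad H=V\cn G,\qquad H'=(\cN V)\cn G,
\]
where $V$ is the channel of Proposition~\ref{prop:V} and $\cN$ is any compression to at most $c_1n$ qubits. Also put
\[
\kappa=3\lambda^\ell,\qquad \beta=2\sqrt{p\bar p}=\sech\tfrac h2,\qquad \mu=p-\bar p=\tanh\tfrac h2,\qquad x_*=\tfrac34\mu h\ell .
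\]
Since $\ln\cosh u\le u\tanh u$, we have $e^{-x_*}\le\beta^{3\ell/2}$.

\medskip\noindent\emph{Spreading the loss over an interval.}
The operator $\rho_G$ lies between $(1\pm\lambda^{2\ell+1})\rho_*^{\otimes(2\ell+1)}$, and $G$, $H$ and $H'$ all have $\|\Lambda\|\le\kappa$. By \eqref{eq:order} and \eqref{eq:conv}, $R_x(H)$ lies between $Q(x)/(1\pm\kappa)$, where
\[
Q(x)=\sum_{j\in\mathbb Z}g_jR_{x-jh}(V),\qquad g_j=\Bigl(\frac{\lambda^2\beta}2\Bigr)^{\ell'}\binom{\ell'}{(\ell'+j)/2},
\]
and $\ell'\in\{\ell,\ell+1\}$ has the parity of $j$. The same holds for $H'$, with a function $Q'$ defined from $\cN V$.

Within each parity class, $g_j$ decreases with $|j|$. For $0\le j\le\mu\ell-2$ we have $g_j/g_{j+2}=(\ell'+j+2)/(\ell'-j)\le e^h$. For $|j|\le\mu\ell$, the ratio $g_{j+1}/g_j$ is bounded above and below by constants. Therefore
\begin{equation}\label{eq:g}
g_i\le Ce^{|i-j|h/2}g_j\qquad\text{for all $i$ and all }|j|\le\mu\ell-1 .
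\end{equation}

Let $|x|\le x_*$. Proposition~\ref{prop:V} supplies a $j$ with $|x-jh|\le C_1\ln n$ and $Q(x)-Q'(x)\ge n^{-C_1}g_j$. If $C_0$ is large, then $|j|\le\mu\ell-1$. By \eqref{eq:easy} and \eqref{eq:g},
\[
Q(x)\le2\sum_ig_ie^{-|x-ih|/2}\le C\ell\,e^{|x-jh|/2}g_j\le n^Cg_j .
\]
So $Q'(x)\le(1-2\epsilon)Q(x)$ for some $\epsilon=n^{-C}$. Taking $C_0$ large enough that $\kappa\le\epsilon/100$, we obtain
\begin{equation}\label{eq:gap}
R_x(H')\le(1-\epsilon)R_x(H)\qquad\text{for }|x|\le x_* .
\end{equation}
At $x=0$ the same choice of $j$ gives $Q(0)\ge n^{-C_1}g_j\ge n^{-C}g_0$. Since $g_0\ge(\lambda^2\beta)^\ell/(\ell+1)$, \eqref{eq:RI} implies
\begin{equation}\label{eq:IH}
I(H)\ge n^{-C}(\lambda^2\beta)^\ell .
\end{equation}

\medskip\noindent\emph{One channel dominating all compressions.}
Let $F$ be the qubit channel with $\rho\propto\diag(1,e^{-x_*})$ and $\Lambda=3\kappa\sigma_x$. Let $H''$ be the heralded mixture which uses $H$ with probability $1-\epsilon/2$ and $F$ otherwise. It is symmetric, has $\|\Lambda\|\le3\kappa$, and does not depend on $\cN$.

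For $|x|\ge x_*$, equations \eqref{eq:R} and \eqref{eq:easy} give $R_x(F)\ge\frac92\kappa^2e^{-|x|/2}\ge2R_x(H)$, and $R_x(H)\ge R_x(H')$ by Lemma~\ref{lem:comm}. For $|x|\le x_*$ we have \eqref{eq:gap}. In both cases,
\begin{equation}\label{eq:dominate}
R_x(H'')\ge\Bigl(1+\frac\epsilon2\Bigr)R_x(H')\ge\frac{1+3\kappa}{1-3\kappa}\,R_x(H').
\end{equation}

Yet $F$ carries very little Holevo information. It has $J=9\kappa^2x_*/\sinh x_*$, so \eqref{eq:I} and \eqref{eq:order} give $I(F)\le n\lambda^{2\ell}\beta^{3\ell/2}$ for large $n$. Since $\beta<1$, we can fix $C_0$ so large that \eqref{eq:IH} implies $I(F)\le\frac12I(H)$. Then, for a constant $C_2$,
\begin{equation}\label{eq:Igap}
I(H)-I(H'')\ge\tfrac\epsilon4I(H)\ge n^{-C_2}.
\end{equation}

\medskip\noindent\emph{Amplification.}
We need polarization~\cite{arikan,wg} at a polynomial rate which is independent of the output dimension. The proof below adapts the potential function argument for classical polar codes~\cite{gx,bgnrs}.

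\begin{lemma}\label{lem:polar}
Let $H$ and $H''$ be symmetric channels with $I(H)-I(H'')\ge g>0$, and let $a=10^{-3}$. There is a tree $T_1$ with at most $(2/g)^{O(1)}$ leaves such that $I(T_1(H))\ge1-a$ and $I(T_1(H''))\le a$.
\end{lemma}
\begin{proof}
Starting from a symmetric channel $E$, repeatedly replace the current channel by its variable or check convolution with itself, choosing by a fair coin. Call the result after $t$ steps $E^{(t)}$. By symmetry and the chain rule, $I(E\vn E)+I(E\cn E)=2I(E)$, so $I(E^{(t)})$ is a martingale.

Let $f=\|\sqrt{E_0}\sqrt{E_1}\|_1$, and let $h_2$ be the binary entropy. Fano's inequality and purification give
\[
1-h_2\bigl(\tfrac{1-D}2\bigr)\le I\le h_2\bigl(\tfrac{1-f}2\bigr),
\]
and the Fuchs--van de Graaf inequality gives $D+f\ge1$. Put $(u,v)=(I,D)$ if $I\le\frac12$, and $(u,v)=(1-I,f)$ otherwise. For either choice, and for every channel,
\[
\frac{v^2}{2\ln2}\le u\le h_2(v/2)\le\sqrt{2v}.
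\]
For $E$ itself $u\le\frac12$, so $v^2\le0.7$.

A check step squares $D$ and a variable step squares $f$. With probability at least $\frac1{32}$, five steps therefore change $u$ to a value $u'\le\sqrt2\,v^{16}\le u/2$. We also have $\mathbb Eu'=u$. Applying $\sqrt z=\frac12(1+z)-\frac12(1-\sqrt z)^2$ to $z=u'/u$ gives $\mathbb E\sqrt{u'}\le\zeta\sqrt u$ with an absolute constant $\zeta<1$; the case $u=0$ is trivial. Thus $\varphi=\sqrt{\min(I,1-I)}$ satisfies $\mathbb E\varphi(E^{(5t)})\le\zeta^t$.

Use the same coins for $H$ and $H''$. If $I<1-a$ then $I\le\varphi/\sqrt a$, and if $I>a$ then $1-I\le\varphi/\sqrt a$. So if no sequence of $5t$ steps has the required property, taking expectations gives $g\le2\zeta^t/\sqrt a$. This fails for some $t=O(\ln(2/g))$, and the corresponding tree has $2^{5t}$ leaves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:polar} to \eqref{eq:Igap}. Since $1-a\le I\le h_2(D/2)$, the channel $T_1(H)$ has $1-D\le\frac1{12}$.

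Suppose instead that each copy of $V$ is compressed to at most $c_1n$ qubits, possibly by different operations. By \eqref{eq:dominate} and Lemma~\ref{lem:dom}, we may replace the resulting channels $H'$ by $H''$, one at a time, without decreasing $R_0$. By \eqref{eq:easy} and \eqref{eq:RI}, the compressed root channel has $D^2\le R_0(T_1(H''))\le3a$. Hence it has $D\le\frac16$.

We finish with the standard amplification of statistical distance~\cite{sv}. Combine six channels by taking the variable convolution of three check convolutions of pairs. The distance $D$ is multiplicative under $\cn$ and subadditive under $\vn$. So if all six channels have $D\le z$, the result has $D\le3z^2$. If all six have $1-D\le z$, a majority vote shows that the result has $1-D\le6z^2$. Apply $\lceil\log_2n\rceil$ levels of this construction to $T_1(H)$. The result is $T(W)$ for a tree $T$ with at most $n^{C_3}$ leaves, for a constant $C_3$. It has $D\ge1-2^{-n}$, whereas $D\le2^{-n}$ whenever every copy of $V$ is compressed to at most $c_1n$ qubits.

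In a decoder of width at most $c_1n$, the message leaving each copy of $V$ is such a compression. The rest of the decoder is a measurement on these messages and the remaining outputs. Its error probability is therefore at least $\frac12-2^{-n}$. Taking $n=\lfloor N^{1/C_3}\rfloor$ and $c=1/(2C_3)$ proves the theorem.
\end{proof}

\subsection{Compressing a pair of states}
As in~\cite{wolff}, we use a quantum expander. The additional idea is to store its unitaries at different frequencies of a single operator $\Lambda$. Constants in this subsection are absolute.

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Hastings~\cite{hastings} showed that, for two independent Haar random unitaries $u_1,u_2$ on $\mathbb C^d$, the map $Y\mapsto\frac14\sum_a(u_aYu_a^*+u_a^*Yu_a)$ has second eigenvalue at most $\frac{\sqrt3}2+o(1)$ with probability tending to one. For large $d$ we may thus choose them so that
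\begin{equation}\label{eq:expander}
\|[u_1,Y]\|_2^2+\|[u_2,Y]\|_2^2\ge\tfrac12\bigl\|Y-\tfrac{\tr Y}d\,1\bigr\|_2^2\qquad\text{for all }Y.
\end{equation}
On $\mathbb C^4\otimes\mathbb C^d$, with $E_{ab}=|a\rangle\langle b|$, define $W$ by
\[
\rho\propto\diag(1,2^{-1},2^{-3},2^{-7})\otimes1,\qquad
\Lambda=\tfrac1{10}(B+B^*),\qquad
B=\sum_{a=1}^3E_{0a}\otimes1+E_{12}\otimes u_1+E_{13}\otimes u_2 .
\]
Put $\gamma=\int_0^1L_x\,dx\le1$. The ten terms of $\Lambda$ have distinct frequencies $\omega$. The functions $x\mapsto\sech\frac{\omega-x}2$ have distinct poles, so they are linearly independent on $[0,1]$. Each term of $\Lambda$ is therefore an integral of $Z_x$ over $[0,1]$ against a fixed bounded function. By Lemma~\ref{lem:comm}, each has seminorm at most $C\sqrt\gamma$.

Let $\mathcal U$ consist of $1\otimes u_1$, $1\otimes u_2$ and the sixteen Pauli operators on $\mathbb C^4$. Each is a fixed polynomial in the ten terms; for example $1\otimes u_1=\sum_bE_{b1}(E_{12}\otimes u_1)E_{2b}$. Since $\rho$ has condition number $128$, \eqref{eq:leib} gives $\sn U\le C\sqrt\gamma$ for every $U\in\mathcal U$. The Powers--St{\o}rmer inequality $\|\sqrt M-\sqrt{M'}\|_2^2\le\|M-M'\|_1$ then gives
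\[
\sum_y\bigl\|[U,\sqrt{M_y}]\bigr\|_2^2\le\sum_y\|[U,M_y]\|_1\le Cd\sqrt\gamma .
\]

Averaging over the Pauli operators and applying \eqref{eq:expander} to each block shows that every $Y$ on $\mathbb C^4\otimes\mathbb C^d$ satisfies
\[
\bigl\|Y-\tfrac{\tr Y}{4d}\,1\bigr\|_2^2\le C\sum_{U\in\mathcal U}\|[U,Y]\|_2^2 .
\]
For $Y=\sqrt{M_y}$, which has rank at most $r$, the left side is at least $(1-\frac r{4d})\tr M_y$. Summing over $y$ yields $\gamma\ge c(1-\frac r{4d})^2$.

Finally, subtract the formulas \eqref{eq:I} for $W$ and $\cN W$. The loss in $R_x(\rho+t\delta,\delta)$ is nonnegative for all $x$ and all $|t|<1$. By \eqref{eq:order} and $R_x\le1$, it is at least $L_x-3t$ for $0\le t\le\frac12$. Keeping only $0\le x\le1$ and $0\le t\le\gamma/6$ gives $I(W)-I(\cN W)\ge c\gamma^2$, as required.
\end{proof}

\section{Discussion}
Among symmetric qubit channels with noncommuting outputs, the one-qubit messages of BPQM are special to pure states. For each mixed channel of this kind, the worst-case width needed on trees with at most $N$ leaves lies between $N^c$ and the trivial bound $N$. The lower bound persists even if we ask only for a noticeable advantage over guessing.

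Several questions remain. Our exponent is very small, and we have made no attempt to optimize it. The trees are specially constructed, so it would be valuable to know the width needed on the computation trees of regular LDPC codes or polar codes. The proof uses the fact that the frequencies generated by a qubit at check nodes lie on a lattice, and it does not classify channels with larger outputs.

Finally, the theorem limits the size of messages in a single pass, and is not a lower bound on running time. It leaves room for decoders in which small quantum messages travel back and forth along each edge. How the number of passes trades against the size of the messages seems a natural next question.

\end{document}
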